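# Ambient Dimension in the Minimax Rates of Physics-Informed Learning for Elliptic PDEs with Compositional Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far compositional structure can improve the rates of physics-informed learning. The solution of a smooth elliptic Dirichlet problem in $d$ dimensions is to be recovered from $n$ noisy values of the source and $n$ noisy boundary values. It is built from a fixed, sufficiently large number of $\beta$-Hölder functions of $t<d$ variables, with $\beta>2$. In the PINN-loss, the minimax rate is that of a $t$-dimensional problem. For the error in the solution itself, this reduction can fail. When $d>\beta t$, we determine the minimax rate in interior $H^s$-norms for all $0\le s\le2$, up to constants, apart from a logarithm at no more than two values of $s$. Below $s=4\beta/(2\beta+t)$ it is the rate of an unstructured $d$-dimensional problem of smoothness $\beta d/t$. When $d>\beta t+1$, we also show that the boundary term of the risk has dimension $t$ rather than $t-1$, up to a loss in the exponent that vanishes as the number of components grows. The lower bounds apply to Bayesian PINNs with any prior.

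## 1 Introduction

A main reason to use neural networks for partial differential equations (PDEs) is the hope that they exploit low-dimensional structure in high-dimensional solutions. In nonparametric regression this hope is justified. If the target is composed of $\beta$-smooth functions of $t$ variables, with $\beta\ge1$, deep networks reach the squared error $n^{-2\beta/(2\beta+t)}$ up to logarithms, whatever the input dimension (Schmidt-Hieber, 2020).

Physics-informed neural networks (PINNs; Raissi et al., 2019) and their Bayesian versions (Yang et al., 2021) receive different data. In the model of Zhao and Lu (2026), one has $n_1$ noisy values of the source of an elliptic equation and $n_2$ noisy boundary values. For $\beta$-Hölder solutions, their Theorem 3.5 bounds the minimax PINN-loss from below by
$$
n_1^{-\frac{2(\beta-2)}{2\beta-4+d}}+n_2^{-\frac{2\beta}{2\beta+d-1}} .\tag{1}
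$$
They state a nearly matching posterior contraction rate for $n_1=n_2$ and transfer it to the $H^{1/2}$-error of the solution. They also note that only stronger assumptions can lift the curse of dimensionality.

It is natural to expect that, for compositional solutions, one simply replaces $d$ by $t$. We show that this is correct for the first term of (1). In high dimension it is incorrect for the second term, and for the error in the solution.

### 1.1 Summary of contribution

For $d>\beta t$ and $n_1=n_2$, Theorem 3.1 gives the minimax exponent in every interior $H^s$-norm, $0\le s\le 2$. There is a transition at $s^*=4\beta/(2\beta+t)$. Above it only $t$ matters, and below it the ambient dimension enters. For example, take univariate components with $\beta=3$. The squared interior $H^1$-error is then of exact order
$$
n^{-\frac{6d-2}{7d-4}},\qquad d\ge4,
$$
whereas a one-dimensional problem has rate $n^{-1}$. The number of components needed grows only linearly in $d$.

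Theorem 3.4 treats the PINN-loss and the $H^{1/2}(\Omega)$-norm. For $d>\beta t+1$, the best boundary exponent valid for every number of components is $2\beta/(2\beta+t)$. Polynomially many additional source measurements do not improve it.

### 1.2 Related work

**Statistical analysis of PINNs.** For $b$-smooth solutions in dimension $D$ with zero boundary values, Lu et al. (2021) identified the exponent $2(b-s)/(2b-4+D)$ for $s=1,2$. Oguadimma (2026) attains (1) up to logarithms. Doumèche (2026) shows that an elliptic constraint saves one dimension in regression over Sobolev balls. These results concern isotropic smoothness classes.

**Compositional models.** Rates for composite regression functions were obtained by Horowitz and Mammen (2007), Juditsky et al. (2009) and Schmidt-Hieber (2020), and for Bayesian neural networks by Lee et al. (2025). Their exponents depend only on the smoothness and the number of variables of the components. We know of no earlier minimax rate for such classes whose exponent involves the ambient dimension when no component does.

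**Sources of the techniques.** Encoding a grid cell by a sum of univariate functions goes back to Kolmogorov (1957). Schmidt-Hieber (2021) uses a Cantor-type code to transfer smoothness to the outer function. Our code must itself be $\beta$-smooth, and for this we use the mechanism behind Whitney's (1935) smooth functions with many critical values. Oscillating solutions concentrated at the boundary appear in Kohn and Vogelius (1984). Our estimator combines minimum-distance selection (Yatracos, 1985) with medians of means (Lugosi and Mendelson, 2019).

## 2 Preliminaries

### 2.1 Notation

The $C^\beta$-norm controls the derivatives up to order $q=\lceil\beta\rceil-1$ and the $(\beta-q)$-Hölder seminorm of those of order $q$. We write $H^s$ for the $L^2$-Sobolev spaces, $[k]=\{1,\dots,k\}$, and $\mathcal N(\delta,\Theta,\|\cdot\|)$ for the covering number with centres in $\Theta$. The constants in $\lesssim$, $\gtrsim$, $\asymp$, and constants named $c$ or $C$, are independent of the sample sizes and of scale parameters such as $m$, $w$ and $\delta$. Risk bounds are asserted for sufficiently large sample sizes.

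### 2.2 Elliptic PDEs

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and consider
$$
\mathcal Lu^*:=-\operatorname{div}(A\nabla u^*)+Vu^*=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega .
$$
The coefficients are known and smooth on $\bar\Omega$, with $A$ symmetric positive definite and $V>0$. We fix a nonempty smooth domain $\Omega'$ whose closure lies in $\Omega$.

### 2.3 Measurements and PINN-loss

We observe $(X_i,f_i)_{i\le n_1}$ and $(Y_j,g_j)_{j\le n_2}$, where
$$
f_i=f(X_i)+\epsilon_i,\qquad g_j=g(Y_j)+\epsilon_j' .
$$
The $X_i$ are uniform on $\Omega$, the $Y_j$ are uniform on $\partial\Omega$, the errors are standard normal, and all are independent. For a fixed $\lambda>0$, the PINN-loss of $u$ is $\|u-u^*\|_{\mathcal E}^2$, where
$$
\|v\|_{\mathcal E}^2=\|\mathcal Lv\|_{L^2(\Omega)}^2+\lambda\|v\|_{L^2(\partial\Omega)}^2 .
$$

### 2.4 Compositional solutions

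Fix $\beta>2$, $K\ge1$, and integers $N\ge1$ and $1\le t<d$. Starting from $z_i=x_i$ for $i\in[d]$, define $N$ *nodes*
$$
z_{d+k}=h_k\big(W_k(z_1,\dots,z_{d+k-1})\big),\qquad k\in[N],
$$
where $\|h_k\|_{C^\beta(\mathbb R^t)}\le K$ and $W_k\in[-K,K]^{t\times(d+k-1)}$. The class $\mathcal G=\mathcal G(\beta,t,N,K)$ consists of all sums $\sum_kc_kz_{d+k}$ with $|c_k|\le K$. Such classes cover additive and multi-index models, Kolmogorov–Arnold networks, and hierarchical models with common indices $(\beta,t)$.

For a norm $X$, the minimax risk is
$$
\mathcal R(X)=\inf_{\hat u}\sup_{u^*\in\mathcal G}\mathbb E\|\hat u-u^*\|_X^2 .
$$
We also set
$$
N_0=\begin{cases}(t+1)d+3,& d\ge t\beta^2,\\ (t+1)d+2^d,& d<t\beta^2.\end{cases}
$$

Rescaling the nodes one after another gives $c\,\mathcal G(\beta,t,N,K')\subset\mathcal G(\beta,t,N,1)$ for every $K'$, with $c>0$ depending on $K'$. In constructions it is therefore enough to keep all norms and coefficients bounded. We may also work in any fixed affine coordinates.

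## 3 Main Results

### 3.1 Minimax rates for the solution

For $D\in\{t,d\}$, let $r_D(s)$ be the exponent of an unstructured problem of smoothness $\beta D/t$ in dimension $D$:
$$
r_D(s)=\frac{2(\beta D/t-s)}{2\beta D/t-4+D}
=\frac{2\beta}{2\beta+t}+\frac{2(s^*-s)}{2\beta D/t-4+D},
\qquad s^*=\frac{4\beta}{2\beta+t}.\tag{2}
$$

**Theorem 3.1.** *Assume $d>\beta t$, $N\ge N_0$, $n_1=n_2=n$ and $0\le s\le2$. If $s\notin\{s^*,\,2-d/2\}$, then*
$$
\mathcal R(H^s(\Omega'))\asymp n^{-\min\{1,\ r_t(s),\ r_d(s)\}} .
$$
*At the two excluded values the same bounds hold, with an extra factor $\log n$ in the upper bound. If $g$ is observed exactly, these conclusions hold for both $H^s(\Omega')$ and $H^s(\Omega)$.*

**Remark 3.2.** By (2), the exponent is $r_t(s)$ for $s>s^*$ and $\min\{1,r_d(s)\}$ for $s<s^*$. In the second case it decreases to $2\beta/(2\beta+t)$ as $d\to\infty$. This limit is the $L^2$-exponent of ordinary regression on $u^*$. So the advantage in $L^2$ of observing $\mathcal Lu^*$, whose noise is smoothed by solving the equation, disappears in high dimension.

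For every smoothness level, the parametric rate stops at the same dimension $d=4-2s$ as for unstructured solutions.

**Proposition 3.3.** *Let $N\ge N_0$, $n_1=n_2=n$ and $0\le s\le2$, without assuming $d>\beta t$. If $d<4-2s$, then $\mathcal R(H^s(\Omega'))\asymp n^{-1}$. If $d>4-2s$, then $\mathcal R(H^s(\Omega'))\gtrsim n^{-1+c}$ for some $c>0$.*

### 3.2 Minimax rates up to the boundary

**Theorem 3.4.**

*(a) For every $N$,*
$$
\mathcal R(\mathcal E)\lesssim n_1^{-\frac{2(\beta-2)}{2\beta-4+t}}+n_2^{-\frac{2\beta}{2\beta+t}} .
$$
*If $t<6\beta$ and $n_1\ge n_2$, then also $\mathcal R(H^{1/2}(\Omega))\lesssim n_2^{-2\beta/(2\beta+t)}$.*

*(b) If $N\ge N_0$, then $\mathcal R(\mathcal E)\gtrsim n_1^{-2(\beta-2)/(2\beta-4+t)}$ for all $n_2$.*

*(c) Assume $d>\beta t+1$, and let $\varepsilon>0$ and $C_0\ge1$. There is $N_1=N_1(\varepsilon,C_0,\beta,t,d)$ such that, for $N\ge N_1$ and $n_1\le n_2^{C_0}$,*
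$$
\min\big\{\mathcal R(\mathcal E),\ \mathcal R(H^{1/2}(\Omega))\big\}\gtrsim n_2^{-\frac{2\beta}{2\beta+t}-\varepsilon}.
$$

Thus, under the assumptions of (c), both $d$ and $d-1$ in (1) are replaced by $t$.

**Corollary 3.5.** *Let $\rho$ be any of the lower bounds above, under its assumptions, and let $X$ be the corresponding norm. There is $c>0$ such that every prior $\Pi$, possibly depending on the sample sizes, satisfies*
$$
\sup_{u^*\in\mathcal G}\mathbb E\,\Pi\big(\|u-u^*\|_X^2\ge c\rho\ \big|\ \text{data}\big)\ge c .
$$

## 4 Proof Sketch

We state the intermediate results here. They are proved in Appendix A, and the main results are deduced in Appendix B.

### 4.1 Proof sketch of Theorem 3.1

**Smooth addresses.** A $\beta$-smooth function of $t$ variables can store $w^{-t}$ signs at amplitude $w^\beta$. Ordinarily these appear at spatial frequency $1/w$, where $\mathcal L$ amplifies them and the data reveal them. We display the same signs on a $d$-dimensional grid, at the much lower frequency $w^{-t/d}$. The first step gives each grid cell an address in $\mathbb R^t$.

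**Lemma 4.1.** *Let $D\in\mathbb N$, $\kappa\ge D/t$ and $\kappa>\beta$. For each $m=2^{tJ}$, $J\in\mathbb N$, there are disjoint closed intervals $I_1,\dots,I_m\subset[0,1]$ of length $1/(2m)$ and maps $\phi_1,\dots,\phi_D:\mathbb R\to\mathbb R^t$ with the following properties. Each $\phi_i$ is constant on every interval and satisfies $\|\phi_i\|_{C^\beta}\lesssim1$. The points*
$$
a_j=\sum_{i=1}^D\phi_i(I_{j_i}),\qquad j\in[m]^D,
$$
*are pairwise at $\ell^\infty$-distance at least $m^{-\kappa}$.*

**Cancellation between cells.** Between the cells, the address sweeps through the stored table and would expose the signs at high frequency. A finite difference removes this part exactly.

**Lemma 4.2.** *Let $0<w\le1$, and let the points $a_j\in\mathbb R^t$ be $w$-separated in $\ell^\infty$. Let $\Phi:\Omega\to\mathbb R^t$ equal $a_j$ on a set $Q_j$. Let $e_1,\dots,e_d:\Omega\to[-1,1]$ have a product that vanishes outside $\bigcup_jQ_j$. Suppose that the coordinates of $\Phi$ and the functions $we_i$ are bounded linear combinations of nodes. Then, for bounded $c_j$, the function*
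$$
w^\beta\sum_jc_j\mathbf 1_{Q_j}\prod_{i=1}^de_i
$$
*is a bounded linear combination of $2^d$ further nodes, whose components have bounded $C^\beta$-norm.*

**Proposition 4.3.** *Let $N\ge N_0$. Set $\kappa=d/t$ if $d>\beta t$, and otherwise fix any $\kappa>\beta$. Let $(b,D)$ be either $(\beta\kappa,d)$ or $(\beta,t)$. For each $m=2^{tJ}$ there are $m^D$ functions $U_j\in C_c^\infty(\Omega')$ with disjoint supports such that $\sum_j\tau_jU_j\in\mathcal G$ for all $\tau_j\in[-1,1]$, and*
$$
\|U_j\|_{H^k}^2\asymp m^{2k-2b-D},\qquad k=2,3 .
$$

Assouad's lemma turns these two families into the exponents $r_d$ and $r_t$.

**Estimation by frequency bands.** The upper bounds use only the following properties of $\mathcal G$.

**Lemma 4.4.** *The class $\mathcal G$ is bounded in $C^\beta(\bar\Omega)$. For $0<\delta\le1$,*
$$
\log\mathcal N(\delta,\mathcal G,\|\cdot\|_\infty)\lesssim\delta^{-t/\beta},\qquad
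\log\mathcal N(\delta,\mathcal G,\|\cdot\|_{C^2})\lesssim\delta^{-t/(\beta-2)} .
$$

Write $u^*=v^*+\mathcal Hg$, where $\mathcal Hg$ solves the homogeneous equation with boundary values $g$. The part of $v^*$ at frequency $m$ is observed with variance of order $m^{-4}/n_1$. At low frequencies we bound its complexity by the dimension $m^d$ of the band. At higher frequencies we use Lemma 4.4.

**Proposition 4.5.** *For every $N$ there is an estimator $\hat v$, based on $n=n_1$ source measurements, such that for $0\le s\le2$,*
$$
\sup_{u^*\in\mathcal G}\mathbb E\|\hat v-v^*\|_{H^s(\Omega)}^2\lesssim n^{-\min\{1,r_t(s),r_d(s)\}},
$$
*with an extra factor $\log n$ if $s\in\{s^*,2-d/2\}$.*

### 4.2 Proof sketch of Theorem 3.4

Parts (a) and (b) follow from the tools above. For (c), the perturbations must be almost invisible in the source data. We spread the table over the $(d-1)$-dimensional boundary and attach to each entry an approximate solution of $\mathcal LU=0$. These solutions are finite sums of products of univariate functions, so Lemma 4.2 applies.

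**Proposition 4.6.** *Assume $\kappa:=(d-1)/t>\beta$. Fix $0<\eta\le\kappa/\beta-1$ and an integer $R\ge3+1/\eta$. For $m=2^{tJ}$, put*
$$
\mu=m^\eta,\qquad \ell=\frac1{2m\mu},\qquad \omega=\frac\mu\ell,\qquad w=\mu^{-\beta}m^{-\kappa}.
$$
*For large $m$ there are $m^{d-1}$ smooth functions $U_j$ with disjoint supports such that*
$$
\|U_j\|^2_{L^2(\partial\Omega)}\asymp\ell^{d-1},\qquad
\|U_j\|_{H^1(\Omega)}^2\gtrsim\omega\ell^{d-1},\qquad
\|U_j\|_{H^2(\Omega)}^2\lesssim\omega^3\ell^{d-1},\tag{3}
$$
$$
\|\mathcal LU_j\|_{L^\infty(\Omega)}\lesssim\omega^2\mu^{-R}.\tag{4}
$$
*If $N$ exceeds a number depending only on $R,d,t$, then $cw^\beta\sum_j\tau_jU_j\in\mathcal G$ for all signs $\tau_j$.*

## 5 Conclusion and Discussion

Compositional structure removes the ambient dimension from the minimax PINN-loss. It does not in general reduce the elliptic problem to a $t$-dimensional one. For $d>\beta t$ and $s<s^*$, the class is as hard in interior $H^s$-norms as a $d$-dimensional Hölder ball with the same entropy exponent.

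Three questions remain. First, for $d\le\beta t$ our lower bound uses an effective smoothness just above $\beta^2$, while the upper bound uses $\beta d/t$, so the two need not match. Second, we do not know whether $\varepsilon$ can be removed from Theorem 3.4(c) for a fixed $N$. Third, our estimators search over nets and use the parameters of $\mathcal G$. We have not shown that a Bayesian PINN attains the limits in Corollary 3.5.

## References

- Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.
- Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.
- Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.
- Kohn, R. and Vogelius, M. (1984). Determining conductivity by boundary measurements. *Comm. Pure Appl. Math.* 37.
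- Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Lee, K., Lin, L., Park, J. and Jeong, S. (2025). Posterior contraction for sparse neural networks in Besov spaces with intrinsic dimensionality. arXiv:2506.19144.
- Lions, J.-L. and Magenes, E. (1972). *Non-Homogeneous Boundary Value Problems and Applications I*. Springer.
- Lu, Y., Chen, H., Lu, J., Ying, L. and Blanchet, J. (2021). Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897.
- Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.* 47.
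- Oguadimma, E. E. (2026). Operator-split Bayesian learning for elliptic PDEs with unequal interior and boundary data. arXiv:2607.14680.
- Raissi, M., Perdikaris, P. and Karniadakis, G. E. (2019). Physics-informed neural networks. *J. Comput. Phys.* 378.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Schmidt-Hieber, J. (2021). The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* 137.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.
- Yang, L., Meng, X. and Karniadakis, G. E. (2021). B-PINNs: Bayesian physics-informed neural networks for forward and inverse PDE problems with noisy data. *J. Comput. Phys.* 425.
- Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
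- Zhao, Y. and Lu, Y. (2026). Posterior concentration of Bayesian physics-informed neural networks for elliptic PDEs. arXiv:2605.08672.

## A Proof of the results in Section 4

Fix $\chi\in C_c^\infty((0,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Let $\mathbf v=(1,0,\dots,0)\in\mathbb R^t$.

### A.1 Proof of Lemma 4.1

Put $B=2^{t\kappa}$, so that $B\ge2^D$ and $B^{-J}=m^{-\kappa}$. Label the intervals by words $(p^1,\dots,p^J)$ with letters $p^l\in\{0,1\}^t$, and place them from left to right in lexicographic order.

If two consecutive words first differ at position $l$, leave a gap of length $c_0B^{-l/\beta}$ between their intervals. There are fewer than $2^{tl}$ such gaps. Since $\kappa>\beta$, the total length of the gaps is at most
$$
c_0\sum_{l\ge1}2^{tl(1-\kappa/\beta)}\le\tfrac12
$$
for a suitable $c_0>0$ independent of $J$. Hence the intervals fit into $[0,1]$.

On the interval labelled $(p^1,\dots,p^J)$, set $\phi=\sum_lB^{-l}p^l$. Across each gap, interpolate by a rescaled copy of a fixed smooth step function that is constant near both ends. Extend $\phi$ by constants to $\mathbb R$.

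Across a gap of length $\ell=c_0B^{-l/\beta}$, each coordinate of $\phi$ changes by at most $2B^{-l}\lesssim\ell^\beta$. Thus $|\phi^{(k)}|\lesssim\ell^{\beta-k}$ there for $1\le k\le q+1$. This bounds the Hölder seminorm of $\phi^{(q)}$ on each gap. As $\phi^{(q)}$ vanishes outside the gaps and at their endpoints, $\|\phi\|_{C^\beta}\lesssim1$.

Take $\phi_i=2^{i-1}\phi$. Each coordinate of $a_j$ has the form $\sum_lk_lB^{-l}$ with integers $0\le k_l\le2^D-1\le B-1$. The binary digits of these integers, over all $t$ coordinates, determine $j$. For $j\ne j'$, choose a coordinate in which the sequences $(k_l)$ differ, and let $l$ be the first position where they do. In that coordinate the distance is at least
$$
B^{-l}-(B-1)\sum_{l<l'\le J}B^{-l'}=B^{-J}.\qquad\square
$$

### A.2 Proof of Lemma 4.2

Choose $\psi\in C_c^\infty((-1/2,1/2)^t)$ with $\psi(y)=y_1^d$ on $[-1/4,1/4]^t$, and set
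$$
h(y)=w^\beta\sum_jc_j\,\psi\Big(\frac{y-a_j}w\Big).\tag{5}
$$
The summands have disjoint supports, so $\|h\|_{C^\beta}\lesssim1$. We claim that
$$
\sum_{S\subset[d]}(-1)^{d-|S|}\,h\Big(\Phi+\frac w{4d}\sum_{i\in S}e_i\,\mathbf v\Big)
=\frac{d!}{(4d)^d}\,w^\beta\sum_jc_j\mathbf 1_{Q_j}\prod_{i=1}^de_i .\tag{6}
$$
At a point where some $e_i$ vanishes, the terms on the left cancel in pairs, and both sides are zero. Any other point lies in some $Q_j$. There $\Phi=a_j$, and the value of $h$ in the term indexed by $S$ is $w^\beta c_j(4d)^{-d}(\sum_{i\in S}e_i)^d$. Now (6) follows from the polarization identity
$$
\sum_{S\subset[d]}(-1)^{d-|S|}\Big(\sum_{i\in S}e_i\Big)^d=d!\prod_{i=1}^de_i .\qquad\square
$$

### A.3 Proof of Proposition 4.3

After a translation and a dilation, $[0,1]^d\subset\Omega'$. Choose $\vartheta\in C_c^\infty((d-1/2,\infty))$ with $0\le\vartheta\le1/4$ and $\vartheta(d)>0$. Then
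$$
\Psi(x)=\vartheta\Big(\sum_{i=1}^d\chi(x_i)\Big)
$$
belongs to $C_c^\infty((0,1)^d)$ and is a positive constant on $[1/4,3/4]^d$.

**The case $(b,D)=(\beta\kappa,d)$.** Apply Lemma 4.1 with $D=d$. Put $w=m^{-\kappa}$, $\Phi(x)=\sum_i\phi_i(x_i)$ and $Q_j=\prod_iI_{j_i}$. Let $x^j$ be the lower corner of $Q_j$, and define
$$
e_i(x)=\sum_{k=1}^m\chi\big(2m(x_i-\min I_k)\big).
$$
The map $\Phi$ uses $td$ nodes. Each $m^{-\beta}e_i$ is one further node, and $w\le m^{-\beta}$. By Lemma 4.2, $(t+1)d+2^d$ nodes represent $\sum_j\tau_jU_j$, where
$$
U_j=cw^\beta\chi^{\otimes d}\big(2m(\cdot-x^j)\big).
$$

If $d\ge t\beta^2$, three nodes can replace the last $2^d$. In this case $wm^{\beta^2}\le1$, so $y\mapsto w\vartheta(m^\beta y)$ has bounded $C^\beta$-norm. Applying it to $\sum_im^{-\beta}e_i$ produces the node $G=w\vartheta(\sum_ie_i)$, which vanishes outside $\bigcup_jQ_j$. With $h$ from (5) and $c_j=\tau_j$,
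$$
h(\Phi+G\mathbf v)-h(\Phi)=w^\beta\sum_j\tau_j\Psi\big(2m(\cdot-x^j)\big)^d .
$$
Here we take $U_j=cw^\beta\Psi(2m(\cdot-x^j))^d$. In both versions the norm estimates follow by scaling, since $w^\beta=m^{-b}$.

**The case $(b,D)=(\beta,t)$.** Divide $[1/4,3/4]^t$ into $m^t$ equal cubes with lower corners $y^j$, and set
$$
U_j(x)=cm^{-\beta}\,\Psi(x)\,\chi^{\otimes t}\big(2m((x_1,\dots,x_t)-y^j)\big).
$$
Then $\sum_j\tau_jU_j$ is the product of a single node with $\Psi$, which uses $d+1$ nodes. The identity $4ab=(a+b)^2-(a-b)^2$ computes the product with two more. The total is $d+4\le N_0$. The upper norm bounds follow from the Leibniz rule, and the lower bounds by integrating over $[1/4,3/4]^d$. $\square$

### A.4 Proof of Lemma 4.4

Boundedness in $C^\beta$ follows from the chain rule, since $\beta>1$.

All arguments of the $h_k$ lie in a fixed cube, and the $h_k$ are uniformly Lipschitz. Changing every $h_k$ by at most $\delta$ on this cube, and every coefficient by at most $\delta$, therefore changes the output by $O(\delta)$. A $C^\beta$-ball on a $t$-dimensional cube has sup-norm entropy $O(\delta^{-t/\beta})$ (Kolmogorov and Tikhomirov, 1959). This proves the first estimate.

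By the inequality $\|v\|_{C^2}\lesssim\|v\|_\infty^{1-2/\beta}\|v\|_{C^\beta}^{2/\beta}$, a sup-norm $\delta$-net with centres in $\mathcal G$ is a $C\delta^{1-2/\beta}$-net in $C^2$. This proves the second. $\square$

### A.5 Proof of Proposition 4.5

For $\varphi\in L^2(\Omega)$, the variables $|\Omega|f_i\varphi(X_i)$ have mean $\langle f,\varphi\rangle$ and variance at most
$$
|\Omega|(1+\|f\|_\infty^2)\|\varphi\|_{L^2}^2\lesssim\|\varphi\|_{L^2}^2 .
$$
The analogous statement holds on the boundary. Lemmas 4.4 and C.2 give estimators with
$$
\mathbb E\|\hat f-f\|_{L^2(\Omega)}^2\lesssim n_1^{-\frac{2(\beta-2)}{2\beta-4+t}},\qquad
\mathbb E\|\hat g-g\|_{L^2(\partial\Omega)}^2\lesssim n_2^{-\frac{2\beta}{2\beta+t}} .\tag{7}
$$

Let $\mathcal L_0$ be $\mathcal L$ with zero boundary values, so that $v^*=\mathcal L_0^{-1}f$. For $m=2,4,8,\dots$, let $P_m$ be its spectral projection onto $(m^2/4,m^2]$. Let $P_1$ be the projection onto $(0,1]$. Put
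$$
m_0=n^{\frac1{2\beta d/t-4+d}}\le m_1=n^{\frac1{2\beta-4+t}} .
$$
For a unit vector $\varphi$ in the range of $P_m$, the variables $|\Omega|f_i(\mathcal L_0^{-1}\varphi)(X_i)$ have mean $\langle P_mv^*,\varphi\rangle$ and variance $O(m^{-4})$.

**Bands with $m\le m_0$.** Estimate each of the $O(m^d)$ coefficients of $P_mv^*$ by its sample mean. The resulting $\hat v_m$ satisfies
$$
\mathbb E\|\hat v_m-P_mv^*\|_{L^2}^2\lesssim m^{d-4}/n .
$$

**Bands with $m_0<m\le m_1$.** By the maximum principle, the linear map $u^*\mapsto v^*$ has norm at most $2$ in the sup-norm. Hence the set of possible $P_mv^*$ is bounded and has $L^2$-entropy $O(\delta^{-t/\beta})$, uniformly in $m$. Apply Lemma C.2 in the range of $P_m$, with $\alpha=\beta/t$ and $\sigma\asymp m^{-2}$. Its sample size condition holds because $(nm^4)^{t/(2\beta+t)}\le m_1^t=o(n)$. We obtain
$$
\mathbb E\|\hat v_m-P_mv^*\|_{L^2}^2\lesssim(nm^4)^{-\frac{2\beta}{2\beta+t}} .
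$$

**Summation.** Set
$$
\hat v=\sum_{m\le m_1}\hat v_m+\sum_{m>m_1}P_m\mathcal L_0^{-1}\hat f .
$$
By fact (E1) of Appendix C, orthogonality of the bands, and (7),
$$
\mathbb E\|\hat v-v^*\|_{H^s(\Omega)}^2\lesssim
\sum_{m\le m_0}\frac{m^{2s-4+d}}n
+n^{-\frac{2\beta}{2\beta+t}}\sum_{m_0<m\le m_1}m^{2(s-s^*)}
+m_1^{2s-2\beta},
$$
where the sums are dyadic. The first sum is $O(n^{-1}+n^{-r_d(s)})$ unless $s=2-d/2$. By (2), the second term is $O(n^{-r_d(s)}+n^{-r_t(s)})$ unless $s=s^*$. In each exceptional case the sum has $O(\log n)$ equal terms. The last term equals $n^{-r_t(s)}$. $\square$

### A.6 Proof of Proposition 4.6

**Coordinates.** Extend the coefficients smoothly beyond $\bar\Omega$. Choose affine coordinates centred at a boundary point in which the principal part of $\mathcal L$ at $0$ is $-\Delta$. After a rotation, $\Omega=\{x_d>\gamma(x')\}$ near $0$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$.

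Let $p$ be the Taylor polynomial of $\gamma$ of degree $R$, and put $y=(x',x_d-p(x'))$. This is a diffeomorphism of $\mathbb R^d$, and in the $y$-coordinates the principal part at $0$ is still $-\Delta$. Write $\mathcal L$ in these coordinates in nondivergence form. Let $\mathcal L_R$ be obtained by replacing its coefficients by their Taylor polynomials of degree $R$ at $0$.

Apply Lemma 4.1 with $D=d-1$. The cells $\mu^{-1}\prod_{i<d}I_{j_i}$ have side $\ell$. Denote their lower corners by $y^j$, and over the $j$-th cell use the variables
$$
\xi=(y'-y^j)/\ell\in[0,1]^{d-1},\qquad \nu=\omega y_d .
$$
Over all cells, $|\gamma-p|\lesssim\mu^{-R-1}$. Since $\omega=2\mu^{2+1/\eta}$, the graph of $\gamma$ over the cells lies in $|\nu|<1$ for large $m$.

**Approximate solutions.** Conjugation by $e^{\mathrm i\mu\xi_1-\nu}$ transforms the scaled derivatives as follows:
$$
\omega^{-1}\partial_{y_1}\mapsto\mathrm i+\mu^{-1}\partial_{\xi_1},\qquad
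\omega^{-1}\partial_{y_k}\mapsto\mu^{-1}\partial_{\xi_k}\ \ (1<k<d),\qquad
\omega^{-1}\partial_{y_d}\mapsto\partial_\nu-1 .
$$
Each coordinate of $y$ is $\mu^{-1}$ times an affine function of $(\xi,\nu)$ with bounded coefficients. The lower-order terms carry a factor $\omega^{-1}\le\mu^{-1}$. Therefore
$$
\omega^{-2}\mathcal L_R\big(e^{\mathrm i\mu\xi_1-\nu}F\big)=e^{\mathrm i\mu\xi_1-\nu}\big(\Lambda+\mu^{-1}E_j\big)F,
\qquad \Lambda=2\partial_\nu-\partial_\nu^2 .
$$
Here $E_j$ is a differential operator of order at most two. Its coefficients are polynomials in $(\xi,\nu)$ of degree at most $R$, whose own coefficients are bounded uniformly in $j$ and $m$.

The operator $\Lambda$ maps the polynomials in $\nu$ without constant term bijectively onto all polynomials in $\nu$. Let $T$ be its inverse. Put $F_0=\chi^{\otimes(d-1)}(\xi)$ and
$$
F_j=\sum_{k=0}^R(-\mu^{-1}TE_j)^kF_0 .
$$
Since $\Lambda F_0=0$, the sum telescopes:
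$$
(\Lambda+\mu^{-1}E_j)F_j=(-1)^R\mu^{-R-1}E_j(TE_j)^RF_0 .\tag{8}
$$
Both $F_j$ and $E_j(TE_j)^RF_0$ are linear combinations, with bounded coefficients, of functions
$$
\nu^k\prod_{i<d}\xi_i^{k_i}\chi^{(l_i)}(\xi_i)\tag{9}
$$
from a finite list that depends only on $R$ and $d$.

Let $\zeta$ be a cutoff equal to one on $[-1,\mu]$ and supported in $[-2,\mu+1]$, with derivatives bounded uniformly in $\mu$. Define
$$
U_j=\zeta(\nu)\operatorname{Re}\big(e^{\mathrm i\mu\xi_1-\nu}F_j\big).
$$
The supports are disjoint and lie in $|y|\lesssim1/\mu$.

**Verifying (3).** For $|\alpha|\le2$ we have $|\partial^\alpha U_j|\lesssim\omega^{|\alpha|}e^{-\nu/2}$. Integration gives both upper bounds. For $-1\le\nu\le2$,
$$
U_j=e^{-\nu}\cos(\mu\xi_1)F_0+O(\mu^{-1}),\qquad
\omega^{-1}\partial_{x_d}U_j=-e^{-\nu}\cos(\mu\xi_1)F_0+O(\mu^{-1}).
$$
Moreover, $\int\cos^2(\mu\xi_1)F_0^2\,d\xi\to\frac12\int F_0^2\,d\xi>0$. The first expansion gives the lower bound on $\partial\Omega$. The second gives the lower bound in $H^1$ when integrated over $1\le\nu\le2$, a region that lies in $\Omega$.

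**Verifying (4).** On $\Omega\cap\operatorname{supp}U_j$ we have $\nu>-1$, so there are three contributions to $\mathcal LU_j$:

- The remainder (8) contributes $O(\omega^2\mu^{-R-1})$.
- The coefficients of $\mathcal L-\mathcal L_R$ are $O(\mu^{-R-1})$, which gives the same bound.
- The derivatives of $\zeta$ on $[\mu,\mu+1]$ contribute $O(\omega^2e^{-\mu/2})$.

**Membership in $\mathcal G$.** Let $Q_j$ be the set of points whose coordinate $y'$ lies in the $j$-th cell. The map
$$
\Phi=\mu^{-\beta}\sum_{i<d}\phi_i(\mu y_i)
$$
uses $t(d-1)$ nodes with bounded norms. It is constant on each $Q_j$, and these values are $w$-separated.

By (9), $\sum_j\tau_jU_j$ is a sum of boundedly many expressions $\sum_jc_j\mathbf 1_{Q_j}\prod_{i=1}^de_i(y_i)$ with bounded $c_j$. For $i<d$, the factor $e_i$ repeats one profile $\xi^k\chi^{(l)}(\xi)$ on each of the intervals $\mu^{-1}I_1,\dots,\mu^{-1}I_m$ and vanishes elsewhere. For $i=1$ this profile is also multiplied by $\cos\mu\xi$ or $\sin\mu\xi$. The last factor is $e_d=\nu^ke^{-\nu}\zeta(\nu)$.

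After division by constants, $|e_i|\le1$ and
$$
\|we_i\|_{C^\beta(\mathbb R)}\lesssim w\omega^\beta\asymp m^{\beta(1+\eta)-\kappa}\le1 .
$$
The polynomial $y_d$ is a linear combination of powers of affine functions of $x$, and their number is bounded in terms of $R$ and $d$. On the bounded set $\Omega$, each such power is one node. Each $we_i(y_i)$ is then one further node, and Lemma 4.2 completes the proof. $\square$

## B Proof of the main results

### B.1 Proof of Theorem 3.1 and Proposition 3.3

**Upper bounds.** If $g$ is known, use $\hat v+\mathcal Hg$ and Proposition 4.5. Otherwise, let $\mathcal K$ be the Poisson kernel and estimate $\mathcal Hg$ on $\Omega'$ by
$$
\frac{|\partial\Omega|}{n}\sum_{j=1}^ng_j\,\mathcal K(\cdot,Y_j).
$$
This estimator is unbiased. By (E2), its mean squared error in $H^2(\Omega')$ is $O(1/n)$. Adding $\hat v$ proves the upper bound of Theorem 3.1, without using $d>\beta t$.

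If $d<4-2s$, then $r_t(s),r_d(s)>1$ and $s$ is not exceptional. This gives the upper bound in Proposition 3.3.

**Lower bounds.** Take either family from Proposition 4.3, and put $u_\tau=\sum_j\tau_jU_j$ for $\tau\in\{-1,1\}^{m^D}$. All $u_\tau$ vanish on $\partial\Omega$, so even exact boundary data carry no information about $\tau$. For sign vectors that differ in one entry, (11) gives
$$
\mathrm{KL}\lesssim n_1m^{4-2b-D}.
$$
This is bounded if we choose $m=2^{tJ}\asymp n_1^{1/(2b-4+D)}$.

Let $\tau,\tau'$ have Hamming distance $H$, and let $v=u_\tau-u_{\tau'}$. Disjointness of the supports gives $\|v\|_{H^k}^2\asymp Hm^{2k-2b-D}$ for $k=2,3$. With $\theta=1/(3-s)$, the interpolation inequality $\|v\|_{H^2}\lesssim\|v\|_{H^s}^\theta\|v\|_{H^3}^{1-\theta}$ on $\Omega'$ yields
$$
\|v\|_{H^s(\Omega')}^2\gtrsim Hm^{2s-2b-D}.
$$
By Lemma C.1,
$$
\mathcal R(H^s(\Omega'))\gtrsim m^{2s-2b}\asymp n_1^{-\frac{2(b-s)}{2b-4+D}} .\tag{10}
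$$

The choice $(b,D)=(\beta,t)$ gives the exponent $r_t(s)$. The choice $(\beta\kappa,d)$ gives $r_d(s)$ when $d>\beta t$. For every $\beta$, it gives an exponent below one when $d>4-2s$.

Finally, fix one function $U$ from Proposition 4.3. Lemma C.1 applied to the two solutions $\pm n^{-1/2}U$ gives the lower bound $1/n$. All these bounds pass to the larger norm of $H^s(\Omega)$. $\square$

### B.2 Proof of Theorem 3.4

**(a)** The estimator $\mathcal L_0^{-1}\hat f+\mathcal H\hat g$ has PINN-loss $\|\hat f-f\|_{L^2(\Omega)}^2+\lambda\|\hat g-g\|_{L^2(\partial\Omega)}^2$, so (7) proves the first claim.

For the second, use $\hat v+\mathcal H\hat g$. The condition $t<6\beta$ means $1/2<s^*$. By (2), the exponent in Proposition 4.5 at $s=1/2$ is then strictly larger than $2\beta/(2\beta+t)$. The boundary part is controlled by (E2) and (7).

**(b)** The differences $u_\tau-u_{\tau'}$ in Section B.1 vanish on $\partial\Omega$, so (E1) gives $\|u_\tau-u_{\tau'}\|_{\mathcal E}\gtrsim\|u_\tau-u_{\tau'}\|_{H^2}$. The argument for (10) applies with $s=2$ and $(b,D)=(\beta,t)$.

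**(c)** Let $u_\tau=cw^\beta\sum_j\tau_jU_j$ be as in Proposition 4.6. Choose $m=2^{tJ}$ with $m^{d-1}\asymp n_2^{t/(2\beta+t)}$. Then
$$
m^{-2\beta\kappa}\asymp n_2^{-\frac{2\beta}{2\beta+t}},\qquad n_2\,m^{-2\beta\kappa-(d-1)}\asymp1 .
$$
Fix $\eta$ so small that $\mu^{2\beta^2+d-1}\lesssim n_2^\varepsilon$. Then fix $R$ so large that $n_2^{C_0}\omega^4\mu^{-2R}\lesssim1$. These choices determine $N_1$. By (3), (4) and (11), sign vectors that differ in one entry satisfy
$$
\mathrm{KL}\lesssim w^{2\beta}\big(n_2\ell^{d-1}+n_1\omega^4\mu^{-2R}\big)\lesssim1 .
$$

Let $v=u_\tau-u_{\tau'}$, with Hamming distance $H\ge1$. From (3) and the inequality $\|v\|_{H^1}\lesssim\|v\|_{H^{1/2}}^{2/3}\|v\|_{H^2}^{1/3}$ on $\Omega$, we get
$$
\|v\|_{\mathcal E}^2\gtrsim Hw^{2\beta}\ell^{d-1},\qquad
\|v\|_{H^{1/2}(\Omega)}^2\gtrsim\frac{\|v\|_{H^1}^3}{\|v\|_{H^2}}\gtrsim Hw^{2\beta}\ell^{d-1}.
$$
Lemma C.1 bounds both risks from below by a constant times
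$$
m^{d-1}w^{2\beta}\ell^{d-1}\asymp\mu^{-2\beta^2-(d-1)}m^{-2\beta\kappa}\gtrsim n_2^{-\frac{2\beta}{2\beta+t}-\varepsilon}.\qquad\square
$$

### B.3 Proof of Corollary 3.5

A draw from the posterior is a randomized estimator. Every lower bound above was obtained from Lemma C.1, which bounds the probability of error of such estimators. $\square$

## C Auxiliary tools

### C.1 Elliptic estimates

We use the maximum principle and the following classical facts for smooth domains and coefficients. For the regularity estimates, see Lions and Magenes (1972, Chapter 2).

**(E1)** The operator $\mathcal L_0$ is positive and self-adjoint on $L^2(\Omega)$, with domain $H^2\cap H_0^1$. By Weyl's law it has $O(m^d)$ eigenvalues up to $m^2$. Interpolation between $s=0$ and $s=2$ gives $\|v\|_{H^s(\Omega)}\lesssim\|\mathcal L_0^{s/2}v\|_{L^2}$ for $0\le s\le2$ and $v$ in its domain.

**(E2)** We have $\|\mathcal Hg\|_{H^{1/2}(\Omega)}\lesssim\|g\|_{L^2(\partial\Omega)}$. Moreover, $\mathcal Hg(x)=\int_{\partial\Omega}\mathcal K(x,y)g(y)\,dS(y)$, with $\mathcal K$ smooth on $\Omega\times\partial\Omega$.

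### C.2 Statistical tools

The Kullback–Leibler divergence between the laws of the data under $u$ and $u'$ is
$$
\mathrm{KL}=\frac{n_1}{2|\Omega|}\|\mathcal L(u-u')\|_{L^2(\Omega)}^2+\frac{n_2}{2|\partial\Omega|}\|u-u'\|_{L^2(\partial\Omega)}^2 .\tag{11}
$$

**Lemma C.1.** *Let $(u_\tau)_{\tau\in\{-1,1\}^M}$ satisfy $\|u_\tau-u_{\tau'}\|_X^2\ge\Delta\,H(\tau,\tau')$, where $H$ is the Hamming distance. Assume $\mathrm{KL}\le C$ whenever $H(\tau,\tau')=1$. Then there is $c=c(C)>0$ such that every randomized estimator satisfies*
$$
\max_\tau\mathbb P_\tau\big(\|\hat u-u_\tau\|_X^2\ge cM\Delta\big)\ge c .
$$

*Proof.* Let $u_{\hat\tau}$ be a member of the family nearest to $\hat u$. Then $4\|\hat u-u_\tau\|_X^2\ge\Delta H(\hat\tau,\tau)$. Independent randomization does not change the divergences, so Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a $\tau$ with $\mathbb E_\tau H(\hat\tau,\tau)\ge e^{-C}M/4$. Since $H\le M$, the event $H(\hat\tau,\tau)\ge e^{-C}M/8$ has probability at least $e^{-C}/8$. $\square$

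**Lemma C.2.** *Let $\Theta$ be a subset of a real Hilbert space with diameter at most $C_1$ and $\log\mathcal N(\delta,\Theta,\|\cdot\|)\le C_1\delta^{-1/\alpha}$ for $\delta\le1$. Suppose that, for each unit vector $\varphi$, one can compute from the data $n$ i.i.d. variables with mean $\langle\theta,\varphi\rangle$ and variance at most $\sigma^2$, where $\theta\in\Theta$ is unknown. There are $c,C>0$, depending only on $C_1$ and $\alpha$, such that if $1\le(n/\sigma^2)^{1/(2\alpha+1)}\le cn$, then some estimator $\hat\theta\in\Theta$ satisfies*
$$
\mathbb E\|\hat\theta-\theta\|^2\le C(\sigma^2/n)^{\frac{2\alpha}{2\alpha+1}} .
$$

*Proof.* Put $\delta=(\sigma^2/n)^{\alpha/(2\alpha+1)}$. Take a minimal $\delta$-net $\Theta_\delta\subset\Theta$, and let $Z$ be the set of normalized differences of its distinct elements. If $Z$ is empty, the single net point suffices.

Let $k=\lceil8(2C_1+1)\delta^{-1/\alpha}\rceil$, which is at most $n$ if $c$ is small. For $\varphi\in Z$, split the variables into $k$ blocks of size $\lfloor n/k\rfloor$, and let $\hat a(\varphi)$ be a median of the block means. By the inequalities of Chebyshev and Hoeffding,
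$$
|\hat a(\varphi)-\langle\theta,\varphi\rangle|\le2\sigma\sqrt{2k/n}\le C'\delta
$$
with probability at least $1-e^{-k/8}$. Hence this holds for all $\varphi\in Z$ outside an event of probability at most $\exp(-\delta^{-1/\alpha})\lesssim\delta^2$.

Let $\hat\theta\in\Theta_\delta$ minimize $\max_{\varphi\in Z}|\hat a(\varphi)-\langle\hat\theta,\varphi\rangle|$, and let $\theta_0\in\Theta_\delta$ be within $\delta$ of $\theta$. On the good event, the criterion is at most $(C'+1)\delta$ at $\theta_0$, and therefore also at $\hat\theta$. Testing with the direction of $\hat\theta-\theta_0$ gives $\|\hat\theta-\theta_0\|\le2(C'+1)\delta$. On the complement of the good event, the error is at most $C_1$. Taking expectations proves the claim. $\square$
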